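\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Eb}[1]{\overline{\mathrm{E}}\left[#1\right]}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\CFB}{C_{\text{FB}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{Square-Root Water-Filling for Gaussian Massive Multiple-Access Channels with Memory and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian multiple-access channels with feedback are studied when the users share a finite impulse response and the noise is stationary with a log-integrable spectrum. For a massive number of users and any feedback delay, a square-root water-filling rate is achievable and lies within 2 nats of the sum-rate capacity. The gap vanishes as the delay or the power grows. With instantaneous feedback, the capacity is found exactly in two cases: for a massive number of users on partial-response channels such as $1\pm z$ with white noise, and for $K$ equal-power users when the noise has completely monotone memory at lags that are multiples of $K$. The memoryless bound of approximately 1.54 on the feedback gain extends to channels with memory in the limit of long delay, but it fails for instantaneous feedback.
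\end{abstract}

\section{Introduction}
Consider a $K$-user complex Gaussian multiple-access channel (MAC) whose output at time $i$ is
\begin{align}
  Y_i = Z_i + \sum_{l=0}^{q} g_l \sum_{k=1}^K X_{k,i-l}
  \label{eq:model}
\end{align}
where $G(z)=\sum_l g_l z^l$ is a non-zero polynomial and $X_{k,i}=0$ for $i\le0$. The noise is stationary, circularly-symmetric and Gaussian, and it has a spectral density with integrable logarithm. Equivalently, $Z_i=\sum_{l\ge0}h_lV_{i-l}$, where the $V_i$ are independent $\mathcal{CN}(0,1)$ variables and $H(z)=\sum_l h_lz^l$ is outer (minimum phase) with square-summable coefficients. We write $\av{\cdot}$ for the average over $|z|=1$, and we call $N=|H/G|^2$ the effective noise spectrum.

The messages $W=(W_1,\dots,W_K)$ are independent and uniform, and reliability refers to the average error probability. Feedback is noiseless with delay $d\ge1$, i.e., $X_{k,i}$ is a function of $W_k$ and $Y^{i-d}=(Y_1,\dots,Y_{i-d})$. We call $d=1$ instantaneous. The power constraints are
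\begin{align}
  \frac1n\sum_{i=1}^n \E{|X_{k,i}|^2} \le \frac{\Pi}{K}, \quad k=1,\dots,K
\end{align}
where $\Pi>0$ is the total power. Our upper bounds hold for unequal splits of $\Pi$ as well. Let $\CFB(K,d)$ be the sum-rate capacity in nats per channel use, and let $\CFB(d)=\sup_K \CFB(K,d)$ be its value for a massive number of users. Without feedback, the sum-rate capacity is given by water-filling~\cite{Cheng}:
\begin{align}
  C=\max_{p\ge0:\,\av{p}\le\Pi}\av{\ln(1+p/N)}.
  \label{eq:C}
\end{align}

The memoryless case $G=H=1$ is well understood. Ozarow~\cite{Ozarow} solved $K=2$, and Thomas~\cite{Thomas} proved $\CFB(K,1)\le2C$. Sula et al.~\cite{Sula} used dependence balance (see~\cite{Hekstra,Ardestanizadeh,Gohari}) to prove that Kramer's code~\cite{Kramer02} achieves $\CFB(K,1)$. Kramer~\cite{Kramer21} then showed that the largest gain $\CFB(1)/C$ is approximately 1.537, and he suggested studying channels with memory.

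With memory, the single-user problem has a large literature, see~\cite{Butman,CoverPombra,Kim,Sabag,Fay}. For several users, Pombra and Cover~\cite{PombraCover} and Ordentlich~\cite{Ordentlich} proved factor-of-two bounds. We know of no earlier formula for the feedback sum-rate capacity when $K\ge2$ and the spectrum is not flat.

This paper gives a feedback counterpart of \eqref{eq:C}. It equals $\lim_{d\to\infty}\CFB(d)$ for every channel \eqref{eq:model}, and it is within 2 nats of $\CFB(d)$ for every $d$. For $d=1$ we determine the capacity exactly for two families of channels, but not in general. Sec.~\ref{sec:cap} states the results, and Sec.~\ref{sec:conv} and Sec.~\ref{sec:codes} prove them. Sec.~\ref{sec:gains} treats the gain over \eqref{eq:C}, and Sec.~\ref{sec:concl} lists what remains open.

\section{Feedback Capacities}
\label{sec:cap}
For a level $\mu>0$, define
\begin{align}
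  \rho_\mu &= 2\arccosh\left(\max\{1,\mu/\sqrt N\}\right) \label{eq:rho}\\
  R(\mu) &= \av{\rho_\mu} \\
  A(\mu) &= \av{2\sqrt N\sinh(\rho_\mu/2)}=\av{2\sqrt{(\mu^2-N)^+}}.
\end{align}
At $s=\sqrt N$, the rate $\rho_\mu$ attains the maximum in
\begin{align}
  \Theta(s)=\max_{\rho\ge0}\,\{\mu\rho-2s\sinh(\rho/2)\}
  \label{eq:Theta}
\end{align}
so that
\begin{align}
  \av{\Theta(\sqrt N)}=\mu R(\mu)-A(\mu)\ge0 .
  \label{eq:dual}
\end{align}
Hence $A(\mu)$ is the least value of $\langle2\sqrt N\sinh(\rho/2)\rangle$ over profiles $\rho\ge0$ with mean $R(\mu)$. This makes $A$ a convex function of $R$ that vanishes only at $R=0$. It follows that $A^2/R$ grows continuously and strictly from $0$ to $\infty$ as $\mu$ grows from $\operatorname{ess\,inf}\sqrt N$. We fix $\mu$ and $R^*$ by
\begin{align}
  \frac{A(\mu)^2}{R(\mu)}=\Pi, \qquad R^*=R(\mu).
  \label{eq:Rstar}
\end{align}
Our code allocates power in proportion to $\sqrt{(\mu^2-N)^+}$, the square root of a water-filling profile.

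Let $\tilde H(z)=\sum_l\tilde h_lz^l$ be the outer function with $|\tilde H|=\min\{\sqrt N,\mu\}$ on the unit circle, and set
\begin{align}
  \epsilon_d=\frac1\mu\Big(\sum_{l\ge1}\min\{l/d,1\}\,|\tilde h_l|^2\Big)^{1/2}.
\end{align}

\begin{theorem}\label{thm:general}
For every channel \eqref{eq:model}, power $\Pi$ and delay $d$,
\begin{align}
  R^*\le \CFB(d)\le R^*+2\epsilon_d\le R^*+2 .
  \label{eq:main}
\end{align}
Moreover, $\CFB(d)\to R^*$ as $d\to\infty$, and $\CFB(1)-R^*\to0$ as $\Pi\to\infty$.
\end{theorem}

The last inequality and both limits follow from $\epsilon_d^2\le\av{\min\{N/\mu^2,1\}}$ and dominated convergence.

The next theorem shows that no limit in $d$ is needed for a class of partial-response channels.

\begin{theorem}\label{thm:pr}
Let $H=1$ and $G(z)=\prod_{j=1}^q(1-w_jz)$, where $q\ge1$ and the $w_j$ are distinct with $|w_j|=1$. Write $1/G=\sum_jc_j/(1-w_jz)$ and $\kappa=\sum_j|c_j|$. Suppose that $\mu|G|$ reaches $1$ on each of the $q$ arcs between the zeros of $G$, as it does for all large $\Pi$. Then $\CFB(d)=R^*$ for every $d\ge1$, and $R^*$ is the positive solution of
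\begin{align}
  e^{R/2}=\kappa+\sqrt{\Pi R}.
  \label{eq:pr}
\end{align}
For $G=1\pm z^L$ this holds at every power, with $\kappa=1$.
\end{theorem}

The third result is exact for a finite number of users. Let
\begin{align}
  M(z)=1+\int_{[0,1)}\frac{z}{1-cz}\,d\gamma(c)
  \label{eq:M}
\end{align}
where $\gamma$ is a non-negative measure of mass at most one and the coefficients of $M$ are square-summable. We call such memory completely monotone. Examples are the moving average $1+cz$ and the autoregression $1/(1-cz)$ with $0\le c<1$, and the fractional filter $(1-z)^{-\alpha}$ with $0<\alpha<1/2$. The coefficients of $M$ are non-increasing, so $(1-z)M$ has positive real part in the open disc and $M$ is outer. Define
\begin{align}
  D_K(R)=\sqrt{\Pi K\left(1-e^{-R/K}\right)}\le\sqrt{\Pi R}.
\end{align}

\begin{theorem}\label{thm:finite}
Let $G=1$ and $H(z)=M(z^L)$ with $M$ as in \eqref{eq:M}. For all $K$, $L$ and $d$, the capacity $\CFB(K,d)$ is at most the positive solution of
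\begin{align}
  2\sinh(R/2)\,M\big({-e^{-R/2}}\big)=D_K(R).
  \label{eq:finite}
\end{align}
Equality holds if $K$ divides $L$ and $d\le L/K$.
\end{theorem}

The factor $M(-e^{-R/2})$ is positive and non-decreasing in $R$. Solving \eqref{eq:finite} for $\Pi$ therefore gives a function of $R$ that increases strictly from $0$ to $\infty$, and the solution is unique. The case $M=1$ is the theorem of~\cite{Sula}. The case $K=L=1$ includes the first-order moving-average and autoregressive capacities in~\cite{Kim}.

\section{Converses}
\label{sec:conv}
We map the outputs to independent Gaussian variables and correlate these with the inputs. A high rate forces the correlation to be large, while independence of the messages forces it to be small. The map is Rosenblatt's~\cite{Rosenblatt}, and it was applied to entropy inequalities in~\cite{Talagrand,Rioul}. The bound $\varphi'\le1$ below is known from Gaussian isoperimetry, cf.~\cite{BakryLedoux}, and \eqref{eq:corr} is related to the transport inequality in~\cite{Bai}.

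\subsection*{Three Lemmas}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lemma}\label{lem:scalar}
Let $Y=S+V$ be real, where $V\sim\mathcal N(0,1)$ is independent of $S$ and $\E{S^2}<\infty$. Let $\varphi(y)=\Phi^{-1}(\Pr[Y\le y])$, $\nu=\varphi(Y)$ and $U=-\ln\varphi'(Y)$. Then $\nu\sim\mathcal N(0,1)$, $U\ge0$, $\E{U}=I(S;Y)$, and
\begin{align}
  \E{Y\nu}=\E{e^{U}},\qquad \E{V\nu}=\E{e^{-U}}.
  \label{eq:stein}
\end{align}
\end{lemma}
\begin{IEEEproof}
The function $J=\phi\circ\Phi^{-1}$ is concave because $J''=-1/J$. The density of $Y$ is positive and satisfies
\begin{align*}
  \phi(\varphi(y))\varphi'(y)&=\E{J(\Phi(y-S))}\\
  &\le J(\Pr[Y\le y])=\phi(\varphi(y)).
\end{align*}
Thus $0<\varphi'\le1$. A change of variables gives $h(Y)=h(\nu)+\E{U}$, and $h(\nu)=h(V)$. For \eqref{eq:stein}, apply Gaussian integration by parts to the increasing functions $\nu\mapsto\varphi^{-1}(\nu)$ and $V\mapsto\varphi(S+V)$.
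\end{IEEEproof}

Below, $\overline{\mathrm E}$ denotes expectation averaged over $t=1,\dots,n$.

\begin{lemma}\label{lem:seq}
Let $W_1,\dots,W_K,T,V_1,\dots,V_n$ be independent with $V_t\sim\mathcal{CN}(0,1)$. Let $Y_t=S_t+s_tV_t$, where $s_t>0$ is a constant and $S_t$ is a square-integrable function of $(W,T,Y^{t-1})$. Let $X_{k,t}$ be functions of $(W_k,T,Y^{t-1})$ with $\sum_k\Eb{|X_{k,t}|^2}\le\Pi$. Set $I=I(W;Y^n|T)/n$.

Then there are random variables $U_t\ge0$, and functions $\nu_t$ of $(T,Y^t)$ that are $\mathcal{CN}(0,1)$ and independent of $(T,Y^{t-1})$, such that $\Eb{U_t}=I/2$ and
\begin{align}
  &\re\E{Y_t\nu_t^*}=s_t\E{e^{U_t}},\quad \re\E{V_t\nu_t^*}=\E{e^{-U_t}} \label{eq:ident}\\
  &\re\Eb{\textstyle\sum_kX_{k,t}\,\nu_t^*}\le D_K(I). \label{eq:DB}
\end{align}
\end{lemma}
\begin{IEEEproof}
Reveal the real part of each $Y_t$ before its imaginary part. This gives $2n$ real outputs, indexed by $\tau$. Apply Lemma~\ref{lem:scalar} to each of them, after scaling it to unit noise variance and conditioning on $T$ and the earlier real outputs. Divide the resulting Gaussian variables by $\sqrt2$ to obtain the real and imaginary parts $\nu_\tau$ of the $\nu_t$. Let $U_t$ be one of the two variables $U$ at time $t$, selected by a fair coin. Then \eqref{eq:stein} gives \eqref{eq:ident}, and the chain rule gives $\Eb{U_t}=I/2$.

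Let $\iota_{k\tau}$ be the mutual information between $W_k$ and real output $\tau$, given $T$ and the earlier real outputs. Given these, $\nu_\tau$ is a one-to-one function of the output and has law $\mathcal N(0,1/2)$. Given $W_k$ as well, the matching real input $X_{k\tau}$ is known. The conditional entropy of $\nu_\tau$ is then at most that of a Gaussian with the mean square error of the best linear estimate of $\nu_\tau$ from $X_{k\tau}$. Rearranging gives
\begin{align}
  \E{X_{k\tau}\nu_\tau}^2\le\tfrac12\,\E{X_{k\tau}^2}\left(1-e^{-2\iota_{k\tau}}\right).
  \label{eq:corr}
\end{align}
The messages are independent, so we have the dependence balance
\begin{align*}
  \sum_{k,\tau}\iota_{k\tau}=\sum_kI(W_k;Y^n|T)\le nI.
\end{align*}
Now sum the square roots of \eqref{eq:corr} over the $2nK$ pairs $(k,\tau)$. The Cauchy--Schwarz inequality and the concavity of $1-e^{-2\iota}$ give \eqref{eq:DB}.
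\end{IEEEproof}

\begin{lemma}\label{lem:filter}
In the setting of Lemma~\ref{lem:seq}, let $|c|\le1$ and $B_t=cB_{t-L}+V_t$, with $B_t=0$ for $t\le0$. Then $\left|\Eb{B_t\nu_t^*}\right|\le1$. If $0\le c<1$ and $x=e^{-I/2}$, then also
\begin{align}
  \re\Eb{B_{t-L}\nu_t^*}\le\frac{1-x^2}{1+cx}.
  \label{eq:filter}
\end{align}
\end{lemma}
\begin{IEEEproof}
Set $\beta=\Eb{B_t\nu_t^*}$ and $\Delta_t=c\Delta_{t-L}+V_t-\beta\nu_t$, with $\Delta_t=0$ for $t\le0$. Note that $B_{t-L}-\Delta_{t-L}$ is a function of $\nu^{t-L}$ and is thus independent of $\nu_t$. Also, $\Delta_{t-L}$ is independent of $V_t$. With $Q=\Eb{|\Delta_{t-L}|^2}$ we obtain
\begin{align}
  Q\le\Eb{|\Delta_t|^2}=|c|^2Q+1-|\beta|^2 .
  \label{eq:Q}
\end{align}
This proves $|\beta|\le1$.

Next, let $b$ be the left side of \eqref{eq:filter} and let $r=\Eb{e^{-U_t}}$. Jensen's inequality gives $x\le r\le1$. By \eqref{eq:ident}, we have $\re\beta=cb+r$ and $\Eb{|\nu_t-rV_t|^2}=1-r^2$. Since $b=\re\Eb{\Delta_{t-L}(\nu_t-rV_t)^*}$, we have $b^2\le Q(1-r^2)$. Combining this with \eqref{eq:Q} gives
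\begin{align*}
  (1-c^2)b^2\le(1-r^2)\left(1-(cb+r)^2\right)
\end{align*}
which factors as
\begin{align*}
  \left[b(1+cr)-(1-r^2)\right]\left[b(1-cr)+(1-r^2)\right]\le0 .
\end{align*}
Hence $b\le(1-r^2)/(1+cr)$, and this bound decreases in $r$.
\end{IEEEproof}

In the three proofs below, we reveal $T=(V_i)_{i\le0}$ to all terminals and subtract its contribution from the noise. The power series then act as finite convolutions that start at time 1. By Fano's inequality, it suffices to bound $I$.

\subsection*{Upper Bound of Theorem~\ref{thm:general}}
We first clip the spectrum. Let $\chi$ be the outer function with $1/|\chi|=\max\{|G|,|H|/\mu\}$ on the circle, normalized so that $\chi H=\tilde H$. The filter $\chi$ is causal and causally invertible, and $\chi G$ is bounded by one in the disc. Filtering the output by $\chi$ gives
\begin{align*}
  \sum_k\tilde X_{k,i}+\sum_{l=0}^{i-1}\tilde h_lV_{i-l}
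\end{align*}
where $\tilde X_k$ is $X_k$ filtered by $\chi G$. The $\tilde X_k$ satisfy the same power and delay constraints as the $X_k$.

Pad the code so that $d$ divides $n$, and cut time into blocks of length $d$. The inputs of user $k$ in a block depend only on $W_k$, $T$ and earlier blocks. The noise in a block is $\mathbf H\mathbf V+\hat{\mathbf Z}$. Here $\mathbf V$ holds the innovations of the block, $\mathbf H$ is the $d\times d$ lower-triangular Toeplitz matrix of $\tilde H$, and $\hat{\mathbf Z}$ is caused by earlier innovations. We have
\begin{align}
  \E{\|\hat{\mathbf Z}\|^2}\le\sum_{i=1}^d\sum_{l\ge i}|\tilde h_l|^2=d\mu^2\epsilon_d^2 .
  \label{eq:tail}
\end{align}

Express each block in the left singular vectors of $\mathbf H$. The outputs become
\begin{align*}
  Y_t=\sum_kX_{k,t}+\hat Z_t+s_tV_t
\end{align*}
where $X_{k,t}$, $\hat Z_t$ and $V_t$ now denote rotated variables, and $s_t$ cycles through the singular values $s_1,\dots,s_d$. Earlier innovations are functions of $W$, $T$ and earlier outputs, so Lemma~\ref{lem:seq} applies. By \eqref{eq:ident} and \eqref{eq:Theta},
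\begin{align*}
  \re\E{(Y_t-s_tV_t)\nu_t^*}&=\E{2s_t\sinh U_t}\\
  &\ge2\mu\E{U_t}-\Theta(s_t).
\end{align*}
Average over $t$ and use \eqref{eq:DB} and \eqref{eq:tail} to get
\begin{align}
  \mu I-\frac1d\sum_{j=1}^d\Theta(s_j)\le\sqrt{\Pi I}+\mu\epsilon_d .
  \label{eq:block}
\end{align}

We now replace the singular values by the spectrum. For $0<s\le\mu$ we have $\Theta(s)=\vartheta(s^2)-2\mu\ln s$, where
\begin{align*}
  \vartheta(u)=2\mu\ln\big(\mu+\sqrt{\mu^2-u}\big)-2\sqrt{\mu^2-u}.
\end{align*}
This function is increasing and convex because $\vartheta'(u)=1/(\mu+\sqrt{\mu^2-u})$. Let $v_j(z)$ be the polynomial whose coefficients form the $j$th right singular vector. Then $\av{|v_j|^2}=1$, $\sum_j|v_j|^2=d$ on the circle, and $s_j^2\le\langle|v_j|^2|\tilde H|^2\rangle\le\mu^2$. Jensen's inequality gives
\begin{align*}
  \frac1d\sum_j\vartheta(s_j^2)\le\av{\vartheta(|\tilde H|^2)}.
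\end{align*}
Also, $\frac1d\sum_j\ln s_j=\ln|\tilde h_0|=\langle\ln|\tilde H|\rangle$ because $\tilde H$ is outer. Since $\Theta(s)=0$ for $s\ge\mu$, we conclude from \eqref{eq:dual} and \eqref{eq:Rstar} that
\begin{align*}
  \frac1d\sum_j\Theta(s_j)\le\av{\Theta(\sqrt N)}=\mu R^*-\sqrt{\Pi R^*}.
\end{align*}
Thus \eqref{eq:block} gives
\begin{align*}
  \mu(I-R^*)\le\sqrt{\Pi I}-\sqrt{\Pi R^*}+\mu\epsilon_d.
\end{align*}
By \eqref{eq:dual}, the slope of $\sqrt{\Pi I}$ is at most $\mu/2$ for $I\ge R^*$. Hence $I\le R^*+2\epsilon_d$.

\subsection*{Upper Bound of Theorem~\ref{thm:pr}}
Filter the output by $1/G$. The result is
\begin{align*}
  Y_t=\sum_kX_{k,t}+\sum_jc_jB^{(j)}_t, \qquad B^{(j)}_t=w_jB^{(j)}_{t-1}+V_t .
\end{align*}
Lemma~\ref{lem:seq} applies with $s_t=\sum_jc_j=1$. Correlate with $\nu_t$ and use Jensen's inequality, \eqref{eq:DB} and Lemma~\ref{lem:filter}:
\begin{align*}
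  e^{I/2}\le\Eb{e^{U_t}}=\re\Eb{Y_t\nu_t^*}\le\sqrt{\Pi I}+\kappa .
\end{align*}
The function $e^{R/2}-\kappa-\sqrt{\Pi R}$ is convex and unbounded, and it is negative for small $R>0$ because $\kappa\ge1$. It thus has one positive root, and $I$ is at most this root. The Appendix shows that
\begin{align}
  R(\mu)=2\ln(2\mu),\qquad A(\mu)=2\mu-\kappa
  \label{eq:prvalues}
\end{align}
so the root is $R^*$. The matching lower bound is that of Theorem~\ref{thm:general}. For $G=1\pm z^L$ we have $c_j=1/L$, the maximum of $|G|$ on every arc is 2, and $\mu>1/2$ at every power.

\subsection*{Upper Bound of Theorem~\ref{thm:finite}}
The noise is $V_t+\int B_{t-L}\,d\gamma(c)$, with $B_t$ as in Lemma~\ref{lem:filter}. Apply Lemma~\ref{lem:seq} with $s_t=1$ and let $x=e^{-I/2}$. We obtain
\begin{align*}
  D_K(I)&\ge\Eb{2\sinh U_t}-\int\frac{1-x^2}{1+cx}\,d\gamma(c)\\
  &\ge\left(\frac1x-x\right)M(-x)
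\end{align*}
because $\sinh$ is convex on $[0,\infty)$. Thus $I$ is at most the solution of \eqref{eq:finite}.

\section{Codes}
\label{sec:codes}
The codes build on Kramer's Fourier-modulated version~\cite{Kramer02} of the Schalkwijk--Kailath scheme~\cite{SK}. The new step is to assign its $K$ Fourier modes to frequencies (Theorem~\ref{thm:general}) or to interleaved noise processes (Theorem~\ref{thm:finite}).

User $k$ maps its message to a point $\xi_k$ of a uniform grid in the unit square. Let $\omega$ be a primitive $K$th root of unity and define the modes
\begin{align*}
  \eta_f=K^{-1/2}\sum_k\omega^{fk}\xi_k,\qquad f=0,\dots,K-1 .
\end{align*}
The receiver keeps estimates $\hat\eta_f$, initially zero, and their inverse transform $\hat\xi_k$. The users track these through the feedback.

To \emph{send mode $f$ with amplitude $a$}, user $k$ transmits $aK^{-1/2}\omega^{fk}(\xi_k-\hat\xi_k)$. The inputs add to $a(\eta_f-\hat\eta_f)$, so the receiver can form $a\eta_f$ plus noise. It takes $\hat\eta_f$ to be the best linear unbiased estimate from all such observations of mode $f$.

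Suppose the errors of the modes are uncorrelated, with variances $\sigma_f$ and average variance $\bar\sigma$. Then every $\xi_k-\hat\xi_k$ has variance $\bar\sigma$, and sending a mode costs each user the energy $|a|^2\bar\sigma/K$. If $\bar\sigma=O(e^{-\delta t})$ after $t$ steps, then Chebyshev's inequality shows that every user achieves all rates below $\delta$ nats per step.

\subsection*{Lower Bound of Theorem~\ref{thm:general}}
\begin{lemma}\label{lem:code}
Consider $m$ parallel MACs, each used once per round, with feedback after every round. Suppose all noise variables are zero-mean and uncorrelated, with variance $N_j>0$ on channel $j$. Let $\delta>0$ and $\rho_j=K_j\delta$, where the integers $K_j\ge0$ sum to $K$. Then the sum rate $\sum_j\rho_j$ per round is achievable with a total energy per round that tends to
\begin{align}
  \frac{\big(\sum_j2\sqrt{N_j}\sinh(\rho_j/2)\big)^2}{K(1-e^{-\delta})}.
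  \label{eq:energy}
\end{align}
\end{lemma}
\begin{IEEEproof}
Assign $K_j$ modes to channel $j$ and set $\lambda_j=\sqrt{N_j}\,e^{\rho_j/2}$. We arrange that, before round $t$, these modes have the error variances
\begin{align}
  \lambda_je^{-\delta(t+l)},\qquad l=0,\dots,K_j-1 .
  \label{eq:ladder}
\end{align}
To start, send each mode once with a suitable amplitude. This takes a fixed amount of time and energy.

In round $t$, each channel with $K_j>0$ carries its mode of largest variance, with $|a_j|^2=e^{\delta t}N_j(e^{\rho_j}-1)/\lambda_j$. This adds $|a_j|^2/N_j$ to $1/\sigma_f$ and so divides $\sigma_f$ by $e^{\rho_j}$. Hence \eqref{eq:ladder} holds for $t+1$. Different modes see different noise variables, so their errors are uncorrelated. Finally,
\begin{align*}
  \bar\sigma=e^{-\delta t}\,\frac{\sum_j\lambda_j(1-e^{-\rho_j})}{K(1-e^{-\delta})}
\end{align*}
and the total energy $\bar\sigma\sum_j|a_j|^2$ equals \eqref{eq:energy}.
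\end{IEEEproof}

To apply the lemma to \eqref{eq:model}, use multicarrier blocks with $m$ carriers and a cyclic prefix of length $q$. Interleave $d$ codes block by block, so that each code has its feedback in time.

Multiply every carrier of every block by an independent random sign that all terminals know, and let the receiver remove it. The signs make all carrier noise variables uncorrelated. They also make the expected power constant over a block, including its prefix. The total power is thus \eqref{eq:energy} divided by $m$, and the sum rate is $\sum_j\rho_j/(m+q)$.

The variance $N_j$ is the Fej\'er mean of $|H|^2$ at carrier $j$, divided by $|G|^2$ there. Viewed as step functions, the Fej\'er means converge to $|H|^2$ in $L^1$. This is clear for continuous spectra, and it extends to integrable ones because the $m$ shifted Fej\'er kernels average to one, which makes the map an $L^1$ contraction. Hence the step functions $N_j$ converge to $N$ in measure.

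Fix $\mu'<\mu$ with $R(\mu')>0$. Let $\rho_j$ be \eqref{eq:rho} evaluated at $\mu'$ and $N_j$, capped at a value $b$. Both $\rho_j$ and $\sqrt{N_j}\sinh(\rho_j/2)$ are bounded continuous functions of $N_j$ that vanish for $N_j\ge\mu'^2$. Carriers with $\rho_j=0$ stay unused. Take $\delta=\sum_j\rho_j/K$, and round the $\rho_j/\delta$ to integers that sum to $K$.

Now let $K$, then $m$, and then $b$ tend to infinity. The sum rate tends to $R(\mu')$ and the total power tends to $A(\mu')^2/R(\mu')<\Pi$. For fixed large values of these parameters, Markov's inequality gives sign sequences with total power at most $\Pi$ and vanishing error probability. Running the code $K$ times, with the users shifted cyclically, equalizes their powers. Letting $\mu'\to\mu$ proves $\CFB(d)\ge R^*$.

\subsection*{Lower Bound of Theorem~\ref{thm:finite}}
Split time into the residue classes modulo $L/K$. Each class is a channel with noise filter $M(z^K)$, and its feedback is instantaneous because $d\le L/K$. We may thus assume $L=K$ and $d=1$.

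Fix $R>0$, let $x=e^{-R/2}$, and choose $\zeta$ with $\zeta^K=-1/x$. At time $i$, send mode $f=i\bmod K$ with amplitude $\zeta^i$. Each mode then has its own independent noise process, and its amplitudes alternate in sign as in Butman's code~\cite{Butman}. The observations of mode $f$ up to time $i$ are
\begin{align*}
  \zeta^i(-x)^l\eta_f+Z_{i-lK},\qquad 0\le l<i/K .
\end{align*}
A linear estimate with weights $p_l\zeta^{-i}$ is unbiased if the polynomial $p(z)=\sum_lp_lz^l$ satisfies $p(-x)=1$. Its error variance is $e^{-iR/K}\av{|pM|^2}$.

Szeg\H{o}'s theorem~\cite[Ch.~2]{Simon} states that, for outer $M$ and $|y|<1$, the infimum of $\av{|pM|^2}$ over polynomials with $p(y)=1$ is $(1-|y|^2)|M(y)|^2$. The modes were last sent at times $i-1,\dots,i-K$. Hence the total power $|\zeta|^{2i}\bar\sigma$ at time $i$ tends to
\begin{align*}
  (1-x^2)M(-x)^2\,\frac1K\sum_{l=1}^Ke^{lR/K}
  =\frac{4\sinh^2(R/2)\,M(-x)^2}{K(1-e^{-R/K})}
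\end{align*}
and $\bar\sigma=O(e^{-iR/K})$. Every sum rate below the solution of \eqref{eq:finite} is therefore achievable.

\section{Feedback Gains}
\label{sec:gains}
For $N=1$, \eqref{eq:Rstar} reads $\Pi=4\sinh^2(R^*/2)/R^*$. Define
\begin{align*}
  \psi(\rho,\ell)=\ln\left(1+\frac{4\sinh^2(\rho/2)}{\ell}\right),\quad
  F^*=\max_{r>0}\frac{r}{\psi(r,r)} .
\end{align*}
Then $F^*\approx1.537$ is the constant of~\cite{Kramer21}. The maximum exists because the ratio exceeds one for small $r$ and tends to one at both ends. Channels with memory have these properties:
\begin{enumerate}
\item \label{p:delay} $\lim_{d\to\infty}\CFB(d)\le F^*C$ for every channel \eqref{eq:model} and every power;
\item \label{p:inst} $\CFB(1)>1.65\,C$ for some channel and power, so that $\CFB(1)>R^*$ is possible;
\item \label{p:joint} running the massive memoryless code separately at each frequency, with the rates $\rho_\mu$, needs more power than $\Pi$ unless $N$ is constant on the band $\{N<\mu^2\}$.
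\end{enumerate}

For Property~\ref{p:delay}, the Appendix gives constants with $\alpha_1-\alpha_2=1/F^*$ and
\begin{align}
  \psi(\rho,\ell)\ge\alpha_1\rho-\alpha_2\ell \quad\text{for all }\rho,\ell>0 .
  \label{eq:tangent}
\end{align}
Set $u=2\sqrt N\sinh(\rho_\mu/2)$, $p=uA(\mu)/R^*$ and $\ell=uR^*/A(\mu)$. Then $\av{p}=\Pi$ and $\av{\ell}=R^*$. On the band we have $\ln(1+p/N)=\psi(\rho_\mu,\ell)$, and off the band $p$, $\ell$ and $\rho_\mu$ vanish. Thus \eqref{eq:C} and \eqref{eq:tangent} give $C\ge R^*/F^*$.

For Property~\ref{p:inst}, use Theorem~\ref{thm:finite} with $M=1/(1-z/2)$, $K=L=100$ and $\Pi=3$. We have $N\le4$, $\av{N}=4/3$ and $\av{\ln N}=0$, so $C=\ln(13/3)<1.467$. At $R=2.43$, the left side of \eqref{eq:finite} is below 2.68 and the right side is above 2.68. Hence $\CFB(100,1)>2.43>1.65\,C$.

For Property~\ref{p:joint}, separate codes need the power $\av{u^2/\rho_\mu}$, where the integrand is zero off the band. This is at least $A(\mu)^2/R^*$ by the Cauchy--Schwarz inequality. Equality requires $u/\rho_\mu=2\mu\tanh(\rho_\mu/2)/\rho_\mu$, and hence $N$, to be constant on the band.

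\section{Conclusions}
\label{sec:concl}
Square-root water-filling gives the feedback sum-rate capacity of the massive Gaussian MAC \eqref{eq:model} in the limit of long delay, and it is within 2 nats of capacity at any delay. In that limit, feedback multiplies the capacity by at most about 1.54. Instantaneous feedback can give more. Its capacity was determined exactly for the channels of Theorems~\ref{thm:pr} and~\ref{thm:finite}.

The exact value of $\CFB(1)$ for a general spectrum remains open. A first case to study is first-order autoregressive noise with $L=1$ and $K\ge2$. The converse of Theorem~\ref{thm:finite} applies there, but its code does not.

\appendix
\subsection*{Proof of \eqref{eq:prvalues}}
For $y\ge0$, Jensen's formula gives
\begin{align*}
  2\arccosh(\max\{1,y\})=\int_0^1\ln\left|4y^2-4\cos^2\pi t\right|dt .
\end{align*}
Put $y=\mu|G|$. On the circle, $z^q(4\mu^2|G|^2-4\cos^2\pi t)$ is a polynomial of degree $2q$ whose leading coefficient has modulus $4\mu^2$. If $0<\cos^2\pi t<1$, it has two zeros on each of the $q$ arcs. All its zeros thus lie on the circle, and the mean of its log-modulus is $\ln(4\mu^2)$. Integrating over $t$ gives $R(\mu)=2\ln(2\mu)$. The same holds at every larger level.

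By \eqref{eq:Theta} and \eqref{eq:dual}, the derivative of $\mu R(\mu)-A(\mu)$ is $R(\mu)$. Hence $A'(\mu)=\mu R'(\mu)=2$, and
\begin{align*}
  2\mu-A(\mu)=2\av{\mu-\sqrt{(\mu^2-N)^+}}
\end{align*}
is constant on this range. We evaluate it as $\mu\to\infty$. The integrand is at most $\min\{\mu,N/\mu\}$, so only neighborhoods of the zeros of $G$ contribute. At a small angle $\theta$ from the $j$th zero we have $\sqrt N\sim|c_j|/|\theta|$. Substitute $\theta=|c_j|v/\mu$. By dominated convergence, this zero contributes
\begin{align*}
  \frac{2|c_j|}{\pi}\int_0^\infty\left(1-\sqrt{(1-v^{-2})^+}\right)dv=|c_j| .
\end{align*}
The constant is therefore $\kappa$.

\subsection*{Proof of \eqref{eq:tangent}}
Let $r_0$ attain $F^*$, and set $\alpha_1=\partial\psi/\partial\rho$ and $\alpha_2=-\partial\psi/\partial\ell>0$ at $(r_0,r_0)$. Stationarity gives $\alpha_1-\alpha_2=\psi(r_0,r_0)/r_0=1/F^*$. We must show that
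\begin{align*}
  \Lambda(\rho)=\min_{\ell>0}\{\psi(\rho,\ell)+\alpha_2\ell\}-\alpha_1\rho
\end{align*}
is non-negative. The function $\psi$ is strictly convex in $\ell$. The minimizer is $\ell=y/\alpha_2$, where $y\in(0,1)$ solves
\begin{align*}
  4\sinh^2(\rho/2)=\frac{y^2}{\alpha_2(1-y)}
\end{align*}
and increases with $\rho$. We compute
\begin{align*}
  \Lambda'(\rho)=y\coth(\rho/2)-\alpha_1=\sqrt{y^2+4\alpha_2(1-y)}-\alpha_1 .
\end{align*}
Thus $\Lambda'$ has the sign of a convex quadratic in $y$. We have $\Lambda(0^+)=\Lambda(r_0)=\Lambda'(r_0)=0$, so Rolle's theorem places the other zero $r_1$ of $\Lambda'$ in $(0,r_0)$. Hence $\Lambda$ rises on $(0,r_1)$, falls to zero on $(r_1,r_0)$, and rises afterwards.

\end{document}
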